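\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\td}{\tilde d}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Robust Newsvendor Games with Indexed Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many numbers a pooling contract must depend on in order to be stable when $N$ retailers know only their individual demand distributions. The order and the profit shares may depend on $k$ statistics of the joint distribution, fixed in advance and continuous under mixing. For demands with finite variances and positive total stand-alone profit, we give a formula for the least worst-case excess for every $k\ge2$, with an error of order $\sqrt N$ when the variances are bounded. For retailers with a common non-constant symmetric marginal, the excess per retailer is asymptotically the same with $N/2$ statistics as with two, and then falls linearly to zero. If $N\ge3$ and no marginal has an atom or a gap at its critical quantile, exactly $N$ statistics are needed to make the excess arbitrarily small.
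\end{abstract}
Keywords: Cooperative games; newsvendor games; dependence uncertainty; least core; Borsuk--Ulam theorem.

\section{Introduction}

Retailers who pool their stock gain most when their demands offset one another. A stable division of the gain therefore depends on how the demands move together, and separate sales records do not reveal this. A natural response is to index the contract, so that its terms depend on a few figures to be measured later. This paper studies how much stability such figures can provide.

Let $\cN=\{1,\dots,N\}$, $N\ge2$, be the set of retailers and let $\td_i\ge0$ be the demand of retailer $i$. All retailers buy at unit cost $c$ and sell at unit price $p$, where $0<c<p$. We measure money in units of $p$ and put $\tau=(p-c)/p$. For any vector $x$, write $x(\cS)=\sum_{i\in\cS}x_i$. Under a joint demand distribution $P$, the expected profit of a coalition $\cS$ that orders $y$, and its optimal expected profit, are
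\begin{equation}\label{eq:profit}
v_P(y,\cS)=\tau y-\E_P\big[(y-\td(\cS))^+\big],\qquad \bar v_P(\cS)=\max_{y\ge0}v_P(y,\cS).
\end{equation}

When $P$ is known, M\"uller et al.\ \cite{MSS} prove that the game $\bar v_P$ has a non-empty core. Montrucchio and Scarsini \cite{MS} and Chen and Zhang \cite{CZ} construct core allocations from dual prices. Doan and Nguyen \cite{DN} introduce the robust newsvendor game, in which only marginals of $P$ are known. The grand coalition fixes an order and a vector of profit shares, and a coalition leaves if it gains under at least one compatible $P$. They show that the core can be empty with three retailers, and they compute least core solutions. The journal version \cite{DN20} gives conditions for core existence with possibly overlapping marginals. Their proportional scheme is taken from Timmer et al.\ \cite{TBT}. They also discuss the scheme of Suijs et al.\ \cite{SBDT}, which adds fixed side payments, and the unrestricted random allocations of Fern\'andez et al.\ \cite{FPZ}. We are not aware of any result that measures how stability improves between these extremes.

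Counting the real numbers on which an outcome depends is a classical idea in the theory of economic mechanisms; see Mount and Reiter \cite{MR}. Nisan and Segal \cite{NS} and Segal \cite{Se} bound the communication needed to reach efficient or stable outcomes. In their models the unknown data are the private preferences of the agents. Here the unknown is a dependence structure that no retailer observes, and we seek the best attainable stability for each number of statistics. Our lower bounds borrow two ideas. The first is the use of antipodal theorems to limit continuous measurements, as in the work of Stesin \cite{St} and DeVore et al.\ \cite{DHM} on nonlinear widths. The second is the use of cyclic symmetry by B\'ar\'any et al.\ \cite{BSS} and by Alon \cite{Al} in his necklace splitting theorem.

\subsection*{Contributions and paper outline}
We assume that the univariate marginals are known, have finite variances and give positive total stand-alone profit. Section~\ref{sec:det} collects facts about a known distribution. The rest of the paper proceeds as follows.
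\begin{enumerate}
\item[(1)] Section~\ref{sec:model} defines contracts indexed on $k$ \emph{indicators}. These are statistics of $P$ that are fixed in advance and are continuous under mixing. The model of \cite{DN} with univariate marginals is the case $k=0$.
\item[(2)] Section~\ref{sec:abs} shows that for $k\ge2$ the least worst-case excess is
\[
\frac14\min\Big\{\sum_{i\in\cN}\ell_i,\ \sum_{i>k}h_i\Big\},
\]
with an error of at most $2(\tau(1-\tau)\sum_i\Var\td_i)^{1/2}$. Here $\ell_i$ is the profit that retailer $i$ loses to uncertainty when acting alone, and $h_1\ge\dots\ge h_N$ measure the retailers' values as hedges. Additional indicators thus have no first-order effect until the second sum drops below the first.
\item[(3)] Section~\ref{sec:rel} treats the least core value of \cite{DN}, in which excess is divided by total profit. For $k\ge2$ we locate it between explicit numbers $s/(1+s^2)$ and $s$, up to a corresponding error. Both bounds are attained asymptotically. In large markets with identical marginals, this value also stays level over a range of $k$ proportional to $N$.
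\item[(4)] Section~\ref{sec:zero} shows that the excess can be made arbitrarily small if and only if $k\ge N$, provided that $N\ge3$ and no marginal has an atom or a gap at its $\tau$-quantile.
\end{enumerate}

\section{Deterministic Newsvendor Games}\label{sec:det}

Let $Q_i$ be the quantile function of $\td_i$ and let $\mu_i$ be its mean. Define
\[
b_i=\int_0^\tau Q_i(u)\,du,\qquad \ell_i=\tau\mu_i-b_i,\qquad h_i=\int_{1-\tau}^1Q_i(u)\,du-b_i .
\]
The number $b_i$ is the stand-alone profit of retailer $i$, and $\ell_i$ is the extra profit it would earn if its demand were constant. We have $0<\ell_i<h_i$ unless $\td_i$ is constant, in which case both vanish. If $\td_i$ is symmetric about its mean, or if $\tau=1/2$, then $h_i=2\ell_i$.

The next lemma is standard. Part (a) underlies the dual allocations of \cite{CZ,MS}, and the lower bound in (c) is due to Scarf \cite{Sc}.

\begin{lemma}\label{lem:dual}
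Let the demands have distribution $P$ and finite variances. Let $\xi$ be a random variable on the same probability space with $0\le\xi\le1$ and $\E\xi=\tau$, and put $x_i=\E[\xi\td_i]$.
\begin{itemize}
\item[(a)] For all $\cS\subseteq\cN$ and $y\in\R$,
\begin{equation}\label{eq:gap}
x(\cS)-v_P(y,\cS)=\E\big[\xi(\td(\cS)-y)^++(1-\xi)(y-\td(\cS))^+\big].
\end{equation}
In particular, $\bar v_P(\cS)\le x(\cS)$.
\item[(b)] $b_i\le x_i\le b_i+h_i$ and $h_i\le2\sqrt{\tau(1-\tau)\Var\td_i}$.
\item[(c)] $\tau\mu(\cS)-\sqrt{\tau(1-\tau)\Var\td(\cS)}\le\bar v_P(\cS)\le\tau\mu(\cS)=b(\cS)+\ell(\cS)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows by writing $\tau y=\E[\xi y]$ in \eqref{eq:profit}. Now represent $\td(\cS)$ as $Q(U)$, where $Q$ is its quantile function and $U$ is uniform on $(0,1)$. The right side of \eqref{eq:gap} vanishes for $\xi=\mathbb I\{U\le\tau\}$ and $y=Q(\tau)$. Hence
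\[
\bar v_P(\cS)=\int_0^\tau Q(u)\,du=\tau\mu(\cS)+\Cov\big(\mathbb I\{U\le\tau\},Q(U)\big).
\]
The Cauchy--Schwarz inequality gives the lower bound in (c), and $\xi\equiv\tau$ gives the upper bound. For $\cS=\{i\}$, part (a) gives $x_i\ge b_i$. The same inequality for $1-\xi$ and $1-\tau$ gives $x_i\le b_i+h_i$. Finally, by Cauchy--Schwarz, both $b_i$ and $b_i+h_i$ are within $\sqrt{\tau(1-\tau)\Var\td_i}$ of $\tau\mu_i$.
\end{proof}

\section{Indexed Contracts}\label{sec:model}

Let $\cP$ be the Fr\'echet class of all joint distributions with the given univariate marginals. Number the retailers so that $h_1\ge\dots\ge h_N$, and put
\[
B=b(\cN),\quad L=\ell(\cN),\quad H_k=\sum_{i>k}h_i,\quad \Gamma_k=\min\{L,H_k\},\quad
\rho=\Big(\tau(1-\tau)\sum_{i\in\cN}\Var\td_i\Big)^{1/2},
\]
with $H_k=0$ for $k\ge N$. The following assumption is in force from now on.

\begin{assumption}\label{as}
The demands have finite variances, at least one of them is not constant, and $B>0$.
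\end{assumption}

The condition $B>0$ ensures that some order is profitable under every $P\in\cP$, as \cite{DN} requires. If all demands were constant, the shares $b_i/B$ would be stable and there would be nothing to study.

\begin{definition}
A function $\phi:\cP\to\R$ is an \emph{indicator} if, for all $P^1,\dots,P^n\in\cP$, the value $\phi(\sum_j\alpha_jP^j)$ is continuous in the probability vector $\alpha$.
\end{definition}

Every weakly continuous functional is an indicator. So is the expectation of any function of the demands that is integrable under all $P\in\cP$. Correlations, stockout probabilities and the coalition values $\bar v_P(\cS)$ are examples. Some continuity is needed, since otherwise one real number could encode all of $P$.

\begin{definition}
A \emph{$k$-indexed contract} consists of indicators $\phi=(\phi_1,\dots,\phi_k)$ and, for each $P\in\cP$, a decision $(y_P,z_P)\in\R_+\times\R^N$ that depends on $P$ only through $\phi(P)$. We require $z_P(\cN)=1$ and $v_P(y_P,\cN)>0$. The \emph{excess} of a coalition $\cS$ is
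\[
e_P(\cS)=\bar v_P(\cS)-z_P(\cS)\,v_P(y_P,\cN).
\]
\end{definition}

The map from $\phi(P)$ to the decision need not be continuous, and shares may be negative. With a fixed order, proportional sharing needs no indicator. Fixed side payments combined with proportional shares need one, namely the expected total profit. A scheme in which each retailer holds a fixed portfolio of $k$ securities is indexed on their $k$ expected payoffs. We study the quantities
\begin{equation}\label{eq:values}
\eps_k=\inf\ \sup_{P\in\cP}\ \max_{\cS\subsetneq\cN}e_P(\cS),\qquad
\sigma_k=\inf\ \sup_{P\in\cP}\ \max_{\cS\subsetneq\cN}\frac{e_P(\cS)}{v_P(y_P,\cN)},
\end{equation}
where the infima run over all $k$-indexed contracts. The empty coalition is included, so both are non-negative. Both are non-increasing in $k$.

The number $\sigma_0$ is the least core value of Doan and Nguyen \cite{DN}, and $\sigma_k$ also has a meaning within their framework. Suppose that the retailers learn $\phi(P)=t$ before they sign. They then face a robust newsvendor game with the smaller ambiguity set $\{P\in\cP:\phi(P)=t\}$. The number $\sigma_k$ is the least core value of this game for the worst outcome $t$, under the best choice of $k$ measurements.

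\section{Stability of Indexed Contracts}

\subsection{The Least Worst-Case Excess}\label{sec:abs}

Our main result determines $\eps_k$ up to the error $2\rho$.

\begin{theorem}\label{thm:abs}
Under Assumption~\ref{as}, for every $k\ge2$,
\[
\Big|\eps_k-\tfrac14\min\{L,H_k\}\Big|\le2\rho .
\]
More precisely, $\frac14\Gamma_{k+2}-\rho\le\eps_k\le\frac14\Gamma_{k-2}$.
\end{theorem}

We prove the two bounds in forms that also apply to $\sigma_k$. For $\theta\in[0,1]$ and $\Gamma\ge0$, let
\begin{equation}\label{eq:s}
f(\theta,\Gamma)=\frac{\theta(1-\theta)\Gamma}{B+\theta\Gamma},\qquad
s(\Gamma)=\max_{0\le\theta\le1}f(\theta,\Gamma)=\frac{\sqrt{B+\Gamma}-\sqrt B}{\sqrt{B+\Gamma}+\sqrt B}.
\end{equation}
The maximum is attained at $\theta=\sqrt B/(\sqrt B+\sqrt{B+\Gamma})$.

The upper bound uses the optimal order and the dual allocation. These can jump as $P$ varies, so we first smooth them.

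\begin{lemma}\label{lem:smooth}
For every $\eta\in(0,B)$ there are indicators $y,t_1,\dots,t_N$ such that, for all $P\in\cP$ and $\cS\subseteq\cN$,
\[
y>0,\qquad 0\le t_i\le h_i,\qquad \bar v_P(\cS)\le b(\cS)+t(\cS),\qquad v_P(y,\cN)\ge B+t(\cN)-\eta .
\]
\end{lemma}

\begin{proof}
Let $\xi_y=1/(1+\exp((\td(\cN)-y)/\eta))$. As $y$ runs over $\R$, the mean $\E_P\xi_y$ increases strictly and continuously from $0$ to $1$. Let $y=y(P)$ solve $\E_P\xi_y=\tau$, and put $t_i=\E_P[\xi_y\td_i]-b_i$. For $P=\sum_j\alpha_jP^j$, the mean $\E_P\xi_y$ is jointly continuous in $(\alpha,y)$, so the solution is continuous in $\alpha$. By dominated convergence, so is each $t_i$.

Lemma~\ref{lem:dual} gives the bounds on $t_i$ and $\bar v_P(\cS)$. With $Z=|\td(\cN)-y|$, identity \eqref{eq:gap} reads
\[
B+t(\cN)-v_P(y,\cN)=\E_P\big[Z/(1+e^{Z/\eta})\big]\le\eta .
\]
Finally, $\tau y\ge v_P(y,\cN)>0$.
\end{proof}

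\begin{proposition}\label{prop:upper}
For $k\ge2$, we have $\eps_k\le\Gamma_{k-2}/4$ and $\sigma_k\le s(\Gamma_{k-2})$.
\end{proposition}

\begin{proof}
We use the order $y$ of Lemma~\ref{lem:smooth} and shares $z=w/w(\cN)$, where $w\ge0$ is a target payoff vector with $w(\cN)=B+t(\cN)$. If $\bar v_P(\cS)-w(\cS)\le\Delta$ for some $\Delta\ge0$, then
\begin{equation}\label{eq:eta}
e_P(\cS)\le\Delta+\eta,\qquad \frac{e_P(\cS)}{v_P(y,\cN)}\le\frac{\Delta/w(\cN)+\eta/B}{1-\eta/B}.
\end{equation}
We consider two contracts.

\emph{Contract I.} The indicators are $y$ and $T=t(\cN)$. Put $\Gamma=L$ and $w_i=b_i+T\ell_i/L$. Given $\cS$, let $\theta=\ell(\cS)/L$. Lemmas~\ref{lem:dual}(c) and~\ref{lem:smooth} give
\begin{equation}\label{eq:common}
\bar v_P(\cS)-w(\cS)\le\min\{T,\theta\Gamma\}-\theta T .
\end{equation}

\emph{Contract II.} Let $\mathcal K=\{i\in\cN:i>k-2\}$. The indicators are $y$, the numbers $t_i$ for $i\notin\mathcal K$, and $T=t(\mathcal K)$. Put $\Gamma=H_{k-2}$, and set $w_i=b_i+t_i$ for $i\notin\mathcal K$ and $w_i=b_i+Th_i/\Gamma$ for $i\in\mathcal K$. Given $\cS$, let $\theta=h(\cS\cap\mathcal K)/\Gamma$. (If $\Gamma=0$, then $T=0$ and we read these fractions as zero.) We have $\bar v_P(\cS)-w(\cS)\le t(\cS\cap\mathcal K)-\theta T$. Since $0\le t_i\le h_i$, inequality \eqref{eq:common} holds again.

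For either contract, let $T'=\min\{T,\theta\Gamma\}$ and take $\Delta=(1-\theta)T'$. Then $\Delta\le\Gamma/4$, and
\[
\frac{\Delta}{w(\cN)}\le\frac{(1-\theta)T'}{B+T'}\le f(\theta,\Gamma)\le s(\Gamma).
\]
Choose the contract with the smaller $\Gamma$, and let $\eta\to0$ in \eqref{eq:eta}.
\end{proof}

For the lower bound we use a market with two states, in which some retailers move against the others. Let $A$ be an event of probability $\tau$. Given $A$, let $U_1,\dots,U_N$ be independent and uniform on $(0,\tau)$. Given its complement, let them be independent and uniform on $(\tau,1)$. For $\pi\in[0,1]^N$, declare retailer $i$ a \emph{hedger} with probability $\pi_i$, independently of everything else. Put $\td_i=Q_i(1-U_i)$ for hedgers and $\td_i=Q_i(U_i)$ for the others. The resulting distribution $P_\pi$ lies in $\cP$. It is a mixture of $2^N$ fixed distributions with weights continuous in $\pi$, so every indicator of $P_\pi$ is continuous in $\pi$.

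A coalition that contains all the hedgers captures almost the whole pooling gain, provided that it has enough risk for them to offset.

\begin{lemma}\label{lem:hedge}
Let $\pi,\lambda\in[0,1]^N$. Suppose that $\lambda_i=1$ whenever $\pi_i>0$, and that $h\cdot\pi\le\ell\cdot\lambda$. Let $\cS$ be a random coalition that contains each $i$ independently with probability $\lambda_i$. Then
\[
\bar v_{P_\pi}(\cN)\le B+h\cdot\pi,\qquad \E_{\cS}\big[\bar v_{P_\pi}(\cS)\big]\ge b\cdot\lambda+h\cdot\pi-\rho .
\]
\end{lemma}

\begin{proof}
We have $\E[\mathbb I_A\td_i]=b_i+\pi_ih_i$, so Lemma~\ref{lem:dual}(a) gives the first inequality. Put $\delta_i=\ell_i-\pi_ih_i$. Then
\[
\E[\td_i\mid\mathbb I_A]=\mu_i-\delta_i\frac{\mathbb I_A-\tau}{\tau(1-\tau)} .
\]
The demands are independent given $\mathbb I_A$, so $\tau(1-\tau)\Cov(\td_i,\td_j)=\delta_i\delta_j$ for $i\ne j$. Therefore
\[
\E_{\cS}\big[\tau(1-\tau)\Var\td(\cS)\big]\le\rho^2+\sum_{i\ne j}\lambda_i\lambda_j\delta_i\delta_j\le\rho^2+(\delta\cdot\lambda)^2 .
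\]
The hypotheses give $\delta\cdot\lambda=\ell\cdot\lambda-h\cdot\pi\ge0$. By Lemma~\ref{lem:dual}(c) and Jensen's inequality,
\[
\E_{\cS}\big[\bar v_{P_\pi}(\cS)\big]\ge\tau\mu\cdot\lambda-\delta\cdot\lambda-\rho=b\cdot\lambda+h\cdot\pi-\rho .\qedhere
\]
\end{proof}

We next need several placements of the hedgers that the indicators cannot tell apart. The tool is Dold's theorem \cite{Do} (see also \cite[Section 6.2]{Ma}): for a non-trivial finite group, there is no continuous equivariant map from a $(K-1)$-connected space to a free complex of dimension at most $K-1$.

Let $m$ be a prime. Let $\Pi$ be the polytope of all $\zeta=(\zeta_1,\dots,\zeta_N)$ in which each $\zeta_i=(\zeta_{i0},\dots,\zeta_{i,m-1})$ is a probability vector. The cyclic shift $g$ acts by $(g\zeta)_{ia}=\zeta_{i,a-1}$, with the second index taken modulo $m$.

\begin{lemma}\label{lem:top}
For every continuous map $F:\Pi\to\R^n$, $n\ge1$, there is $\zeta\in\Pi$ such that $F(\zeta)=F(g\zeta)=\dots=F(g^{m-1}\zeta)$ and all but at most $(m-1)n$ of the $\zeta_i$ are unit vectors.
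\end{lemma}

\begin{proof}
Let $K=(m-1)n$, and let $X$ be the union of the faces of $\Pi$ of dimension at most $K$. It is invariant under $g$. It is $(K-1)$-connected, being the $K$-skeleton of a contractible cell complex. Each face of $\Pi$ is a product of faces of simplices, so at a point of $X$ at most $K$ of the $\zeta_i$ fail to be unit vectors.

Suppose that $F$ is constant on no orbit in $X$. Subtract from each entry of $(F(g^a\zeta))_{a=0}^{m-1}$ the average of the entries, and normalize. This gives an equivariant map from $X$ to the unit sphere of $\{(u_0,\dots,u_{m-1})\in(\R^n)^m:\sum_au_a=0\}$. That sphere has dimension $K-1$, and cyclic permutation acts freely on it because $m$ is prime. This contradicts Dold's theorem.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $k\ge0$, let $m$ be a prime, and let $1/m\le\theta\le1/2$. Put
\[
j=\lfloor m\theta\rfloor,\qquad G=\min\Big\{\theta L,\ \frac jmH_{(m-1)(k+2)}\Big\}.
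\]
Then
\[
\eps_k\ge(1-\theta)G-\rho,\qquad \sigma_k\ge\frac{(1-\theta)G-\rho}{B+G}.
\]
Both bounds remain valid if the order $y_P$ may depend on $P$ in an arbitrary way.
\end{proposition}

\begin{proof}
We may assume that $G>0$. Fix a contract with indicators $\phi$.

\emph{Step 1: coalitions and hedgers.} For $a=0,\dots,m-1$, let $\omega_a=\min\{1,(m\theta-a)^+\}$. These weights sum to $m\theta$. They equal $1$ for $a<j$, and they vanish for $a\ge m-j$ because $m-j\ge m/2\ge m\theta$. Define continuous functions from $\Pi$ to $[0,1]$ by
\[
\lambda_i=\frac{\sum_a\omega_a(\zeta_{ia}-\frac1{2m})^+}{\sum_a(\zeta_{ia}-\frac1{2m})^+},\qquad
\chi_i=\sum_{a<j}(2m\zeta_{ia}-2m+1)^+,\qquad
\pi_i=\frac{G\chi_i}{\max\{G,h\cdot\chi\}} .
\]
The first denominator is positive because some $\zeta_{ia}$ is at least $1/m$. Say that retailer $i$ \emph{has label $a$} if $\zeta_{ia}>1-\frac1{2m}$. Its other coordinates are then below $\frac1{2m}$, so the label is unique and $\lambda_i=\omega_a$. We have $\chi_i>0$ exactly when $i$ has a label below $j$. In particular, $\pi_i>0$ implies $\lambda_i=1$.

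\emph{Step 2: indistinguishable distributions.} Apply Lemma~\ref{lem:top} to the map
\[
F=\big(\phi(P_\pi),\ \ell\cdot\lambda,\ h\cdot\chi\big)\in\R^{k+2}.
\]
Let $\zeta$ be the resulting point, and write $\lambda^a,\chi^a,\pi^a$ for the values at $g^a\zeta$. The distributions $P^a=P_{\pi^a}$ have the same indicators, so the contract assigns them the same shares $z$.

Along an orbit, each coordinate of $\zeta_i$ meets each weight $\omega_a$ once. Hence
\begin{equation}\label{eq:balanced}
\frac1m\sum_{a=0}^{m-1}\lambda_i^a=\theta\qquad\text{for all }i\in\cN .
\end{equation}
Since $\ell\cdot\lambda^a$ does not depend on $a$, it equals $\theta L$. If $\zeta_i$ is a unit vector, the average of $\chi_i^a$ over $a$ is $j/m$. This applies to all but at most $(m-1)(k+2)$ retailers. Since $h\cdot\chi^a$ does not depend on $a$, it is at least $\frac jmH_{(m-1)(k+2)}\ge G$. Consequently,
\[
h\cdot\pi^a=G\le\ell\cdot\lambda^a\qquad\text{for every }a .
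\]

Each $\lambda^a$ has a zero coordinate. Indeed, $h\cdot\chi^{a+j}>0$, so some retailer has a label below $j$ at $g^{a+j}\zeta$. At $g^a\zeta$ its label is at least $m-j$, where the weights vanish. The random coalition of Lemma~\ref{lem:hedge} is therefore a proper subset of $\cN$ with probability one.

\emph{Step 3: averaging the excesses.} Let $v^a=v_{P^a}(y_{P^a},\cN)$. Whatever the order, Lemma~\ref{lem:hedge} gives $0<v^a\le B+G$. It also shows that the worst-case excess of the contract is at least
\[
b\cdot\lambda^a+G-\rho-(z\cdot\lambda^a)\,v^a\qquad\text{for every }a .
\]
If $z\cdot\lambda^a<0$ for some $a$, this is at least $G-\rho$. Otherwise replace $v^a$ by $B+G$ and average over $a$. By \eqref{eq:balanced}, the average is $\theta B+G-\rho-\theta(B+G)=(1-\theta)G-\rho$.

For the second bound, $\bar v_{P^a}(\cS)\ge0$ implies $e_{P^a}(\cS)/v^a\ge\bar v_{P^a}(\cS)/(B+G)-z(\cS)$. Averaging over $\cS$ and $a$ gives at least
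\[
\frac{\theta B+G-\rho}{B+G}-\theta=\frac{(1-\theta)G-\rho}{B+G}.\qedhere
\]
\end{proof}

The two propositions now give the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
Proposition~\ref{prop:upper} gives $\eps_k\le\Gamma_{k-2}/4$. In Proposition~\ref{prop:lower}, take $m=2$ and $\theta=1/2$. Then $G=\Gamma_{k+2}/2$, so $\eps_k\ge\Gamma_{k+2}/4-\rho$. By Lemma~\ref{lem:dual}(b),
\begin{equation}\label{eq:shift}
|\Gamma_{k\pm2}-\Gamma_k|\le h_1+h_2\le2\sqrt2\,\rho\le4\rho ,
\end{equation}
and hence $|\eps_k-\Gamma_k/4|\le2\rho$.
\end{proof}

The proof explains why $\eps_k$ stays level. A coalition that carries half of the total risk can use hedging worth only $L/2$. While $H_{k+2}\ge L$, that much hedging can be placed in either half of the market without changing the indicators. Further indicators begin to help only when the supply of undetected hedgers becomes the binding constraint.

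\subsection{Least Core Values}\label{sec:rel}

We turn to the normalized excess used in \cite{DN}. Dividing by total profit favors smaller deviating coalitions, which is why Proposition~\ref{prop:lower} allows $\theta<1/2$.

\begin{theorem}\label{thm:rel}
Suppose that Assumption~\ref{as} holds and $k\ge2$. Let $s$ be as in \eqref{eq:s}.
\begin{itemize}
\item[(a)] We have
\[
\frac{s(\Gamma_k)}{1+s(\Gamma_k)^2}-\frac{2\rho}B\ \le\ \sigma_k\ \le\ s(\Gamma_k)+\frac\rho B .
\]
\item[(b)] Let $\theta^*=\sqrt B/(\sqrt B+\sqrt{B+L})$. If some prime $m$ satisfies $\lfloor m\theta^*\rfloor H_{(m-1)(k+2)}\ge m\theta^*L$, then $s(L)-\rho/B\le\sigma_k\le s(L)$.
\item[(c)] If $k\ge\lceil N/2\rceil+1$, then $\sigma_k\le s(L)/(1+s(L)^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Direct calculation gives $f(1/2,\Gamma)=\Gamma/(4B+2\Gamma)=s(\Gamma)/(1+s(\Gamma)^2)$. Proposition~\ref{prop:upper} and Proposition~\ref{prop:lower} with $m=2$ give
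\[
f(1/2,\Gamma_{k+2})-\rho/B\le\sigma_k\le s(\Gamma_{k-2}).
\]
Each function $f(\theta,\cdot)$ is Lipschitz with constant $1/(4B)$, and so is their maximum $s$. Now apply \eqref{eq:shift}.

(b) The hypothesis forces $\lfloor m\theta^*\rfloor\ge1$, and we have $\theta^*\le1/2$. Proposition~\ref{prop:lower} therefore applies with $\theta=\theta^*$ and $G=\theta^*L$. It gives $\sigma_k\ge f(\theta^*,L)-\rho/B=s(L)-\rho/B$. The upper bound follows from Proposition~\ref{prop:upper}, since $s$ is increasing.

(c) Divide the retailers into $\lceil N/2\rceil$ groups of size at most two. Use as indicators the order $y$ of Lemma~\ref{lem:smooth} and the sum of the $t_i$ in each group. These determine $T=t(\cN)$.

If $T\le L/2$, let $w_i-b_i$ be the average of $t$ over the group of $i$. Then $w_i\ge b_i+t_i/2$, so we may take $\Delta=T/2$ in \eqref{eq:eta}. This gives $\Delta/w(\cN)=T/(2B+2T)\le f(1/2,L)$. If $T>L/2$, use the target of Contract I. Then $\Delta\le L/4$ and $w(\cN)\ge B+L/2$, so again $\Delta/w(\cN)\le f(1/2,L)$. Let $\eta\to0$.
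\end{proof}

For identical retailers, $B$ and $L$ are of order $N$ while $\rho$ is of order $\sqrt N$. The error terms then disappear in the limit.

\begin{corollary}\label{cor}
Let all retailers have the same fixed non-constant marginal, with finite variance and $b_1>0$. Put $s^*=s(L)$, which does not depend on $N$. Let $N\to\infty$ with $k\ge2$ and $k/N\to\alpha\in[0,1]$.
\begin{itemize}
\item[(a)] $\eps_k/N\to\frac14\min\{\ell_1,(1-\alpha)h_1\}$. If the marginal is symmetric or $\tau=1/2$, the limit is constant for $0\le\alpha\le1/2$ and decreases linearly to zero afterwards.
\item[(b)] There is $\alpha_0>0$, depending only on $\tau$ and the marginal, such that $\sigma_k\to s^*$ whenever $\alpha<\alpha_0$.
\item[(c)] If $k\ge\lceil N/2\rceil+1$ and $\alpha\le1-\ell_1/h_1$, then $\sigma_k\to s^*/(1+(s^*)^2)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:abs}, and part (c) from Theorem~\ref{thm:rel}(a) and (c). For (b), note that $\theta^*$ does not depend on $N$. Since $h_1>\ell_1$, every large prime $m$ satisfies $\lfloor m\theta^*\rfloor h_1>m\theta^*\ell_1$. For any such prime, Theorem~\ref{thm:rel}(b) gives the claim with
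\[
\alpha_0=\frac1{m-1}\Big(1-\frac{m\theta^*\ell_1}{\lfloor m\theta^*\rfloor h_1}\Big).\qedhere
\]
\end{proof}

\begin{example}
Let every demand be uniform on $[0,1]$ and let $p=2c$. Then $b_i=\ell_i=1/8$, $h_i=1/4$ and $\rho=\sqrt{N/48}$. For $2\le k\le N$,
\[
\Big|\eps_k-\frac{\min\{N,\,2(N-k)\}}{32}\Big|\le\sqrt{N/12}.
\]
Here $\theta^*=\sqrt2-1$, and $m=3$ gives $\alpha_0=(5-3\sqrt2)/4\approx0.189$. With two indicators, the least core value tends to $3-2\sqrt2\approx0.172$. With $0.18N$ optimally chosen indicators the limit is the same. With $\lceil N/2\rceil+1$ indicators it is $1/6\approx0.167$. Both bounds in Theorem~\ref{thm:rel}(a) are thus attained asymptotically.
\end{example}

\subsection{Existence of Almost Stable Contracts}\label{sec:zero}

The error term in Theorem~\ref{thm:abs} hides the point at which $\eps_k$ reaches zero. For two retailers no indicator is needed, since the order $Q_1(\tau)+Q_2(\tau)$ and the shares $b_i/B$ form an imputation \cite[Theorem 3]{DN}. From three retailers on, the answer is different.

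Call the $i$th marginal \emph{regular} if $Q_i$ is continuous at $\tau$ and $Q_i(u)\ne Q_i(\tau)$ for $u\ne\tau$. This means that it has neither a gap nor an atom at its $\tau$-quantile $q_i=Q_i(\tau)$. A positive density near $q_i$ is sufficient.

\begin{theorem}\label{thm:zero}
Suppose that Assumption~\ref{as} holds, $N\ge3$, and all marginals are regular. Then $\eps_k=\sigma_k=0$ for $k\ge N$, and both are positive for $k<N$.
\end{theorem}

A decision has $N$ free parameters, so the theorem says that no shorter list of statistics can replace the decision itself. The proof uses a family of distributions under which the core is a single point. It is constructed in the Appendix.

\begin{lemma}\label{lem:rigid}
Under the hypotheses of Theorem~\ref{thm:zero}, there are $\kappa>0$ and distributions $P^1,\dots,P^N$, $P^+,P^-$ in $\cP$, each realized together with an event $A$ of probability $\tau$, with the following properties. Write $X_{\cS}=\td(\cS)-q(\cS)$ for $|\cS|\ge2$.
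\begin{itemize}
\item[(a)] Under $P^j$, we have $X_{\cS}\le-\kappa$ on $A$ and $X_{\cS}\ge\kappa$ on $A^c$. Moreover, $\E[\mathbb I_A\td_i]=b_i$ for $i\ne j$, and $\E[\mathbb I_A\td_j]=b_j+\gamma_j$ with $\gamma_j>0$.
\item[(b)] Under $P^+$, we have $X_{\cS}\le\kappa$ on $A$ and $X_{\cS}\ge\kappa$ on $A^c$. The event $A\cap\{X_{\cN}>0\}$ has positive probability.
\item[(c)] Under $P^-$, we have $X_{\cS}\le-\kappa$ on $A$ and $X_{\cS}\ge-\kappa$ on $A^c$. The event $A^c\cap\{X_{\cN}<0\}$ has positive probability.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
For $k\ge N$, take the order $y$ of Lemma~\ref{lem:smooth} and the target $w=b+t$. Use $y$ and the first $N-1$ shares as indicators. Then \eqref{eq:eta} holds with $\Delta=0$, so $\eps_k=\sigma_k=0$.

Since $v_P(y,\cN)\le\tau\mu(\cN)$, we have $\eps_k\le\tau\mu(\cN)\sigma_k$. It therefore remains to prove that $\eps_{N-1}>0$. Let
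\[
\Sigma=\Big\{\nu=(u,r)\in\R^N\times\R:\ u(\cN)=0,\ \sum_ju_j^++|r|=1\Big\}.
\]
When $u(\cN)=0$ we have $\sum_ju_j^+=\frac12\sum_j|u_j|$, so $\Sigma$ is the unit sphere of a normed space of dimension $N$. For $\nu\in\Sigma$, form the mixture
\[
P(\nu)=\sum_ju_j^+P^j+r^+P^++(-r)^+P^-,
\]
carrying the event $A$ along. Let $x_i(\nu)=\E[\mathbb I_A\td_i]$. This is continuous in $\nu$ and is at least $b_i$.

The mixture never uses both $P^+$ and $P^-$. Hence, for $|\cS|\ge2$, one of the numbers $q(\cS)\pm\kappa$ bounds $\td(\cS)$ from above on $A$ and from below on $A^c$. By \eqref{eq:gap}, $\bar v_{P(\nu)}(\cS)=x(\cS)$, where $x=x(\nu)$. Since $N\ge3$, this applies to every $\cN\setminus\{i\}$.

Suppose that all excesses of a decision $(y,z)$ under $P(\nu)$ are at most $\eps$, and put $w=v_{P(\nu)}(y,\cN)z$. Then
\[
w(\cN)\le x(\cN),\qquad w(\cN\setminus\{i\})\ge x(\cN\setminus\{i\})-\eps\quad\text{for all }i .
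\]
Subtracting gives $w_i\le x_i+\eps$, and summing over $i$ gives $w(\cN)\ge x(\cN)-2\eps$. It follows that
\begin{equation}\label{eq:forced}
\big|v_{P(\nu)}(y,\cN)z_i-x_i(\nu)\big|\le(N+1)\eps\quad\text{for all }i,\qquad v_{P(\nu)}(y,\cN)\ge B-2\eps .
\end{equation}

Now assume that $\eps_{N-1}=0$, and take a sequence of $(N-1)$-indexed contracts whose worst-case excesses tend to zero. For each of them, the Borsuk--Ulam theorem gives $\nu_n\in\Sigma$ such that $P(\nu_n)$ and $P(-\nu_n)$ have the same indicators, and hence the same decision $(y_n,z_n)$. The $y_n$ are bounded, because $0<v_{P(\nu_n)}(y_n,\cN)\le\mu(\cN)-(1-\tau)y_n$. The $z_n$ are bounded by \eqref{eq:forced}. Along a subsequence, $(\nu_n,y_n,z_n)$ converges to some $(\nu,y,z)$ with $z(\cN)=1$ and
\begin{equation}\label{eq:limit}
v_{P(\nu)}(y,\cN)\,z=x(\nu),\qquad v_{P(-\nu)}(y,\cN)\,z=x(-\nu).
\end{equation}
Sum the coordinates and apply \eqref{eq:gap}. Under both distributions, almost surely, $\td(\cN)\le y$ on $A$ and $\td(\cN)\ge y$ on $A^c$.

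Write $\nu=(u,r)$. If $r\ne0$, one mixture uses $P^+$ and the other uses $P^-$. The former forces $y>q(\cN)$ and the latter forces $y<q(\cN)$, a contradiction. If $r=0$, then $x_i(\pm\nu)=b_i+\gamma_i(\pm u_i)^+$. The vector $u$ has entries of both signs, so each of the non-negative vectors $x(\nu)$ and $x(-\nu)$ exceeds the other in some coordinate. By \eqref{eq:limit} they are positive multiples of each other, which is again a contradiction.
\end{proof}

We end the section with two comments on the scope of the model.

\begin{remark}
Doan and Nguyen \cite{DN} allow the joint distribution to be known within each of $R$ disjoint groups. Our lower bounds apply to that model, with the $R$ group totals in place of the $N$ demands. To see this, extend a coupling of the totals by drawing each group's demands from their conditional distribution given its total. This extension commutes with mixing, so it turns indicators into indicators. Adding the shares within groups then gives a contract for the $R$ totals whose excesses are among those of the original contract. We do not claim matching upper bounds in that setting.
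\end{remark}

\begin{remark}
It is essential that the indicators are fixed in advance. Krieg et al.\ \cite[Theorem 1]{KNU} show that any vector in $\R^N$ can be recovered to any prescribed accuracy from $\lceil\log_2N\rceil+1$ continuous measurements, if each is chosen after the earlier results are seen. Applied to the vector $(y,z_1,\dots,z_{N-1})$ from the first paragraph of the last proof, this makes the excess arbitrarily small with logarithmically many adaptively chosen indicators.
\end{remark}

\section{Conclusion}

We have measured how the stability of a robust newsvendor game with known univariate marginals depends on the number of statistics in its contract. For $k\ge2$, the better of two simple contracts has the least worst-case excess, up to a constant multiple of $\rho$. The first shares the pooling gain in proportion to stand-alone losses. The second keeps individual accounts for the most valuable hedgers and pools the rest. In large markets with identical marginals, the first remains optimal to leading order until the number of indicators reaches a fixed fraction of the number of retailers. Two matters remain open. For $k\le1$ we have only lower bounds, and outside the ranges of Corollary~\ref{cor}(b) and (c) the normalized least core value is located only between the bounds of Theorem~\ref{thm:rel}.

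\section*{Appendix: Construction for Lemma~\ref{lem:rigid}}

Define $\kappa$ by
\[
2\kappa=\min_{i\in\cN}\min\Big\{q_i-Q_i\big(\tau-\tfrac\tau N\big),\ Q_i\big(\tau+\tfrac{1-\tau}N\big)-q_i\Big\}.
\]
Regularity gives $\kappa>0$. It also lets us choose $0<\beta<\min\{\tau,1-\tau\}/N$ such that $|Q_i(u)-q_i|\le\kappa/N$ for all $i$ whenever $|u-\tau|\le\beta$.

Let $A$ have probability $\tau$, and let $V$ be uniform on $(0,1)$ and independent of $A$. Let $W_i$ be the fractional part of $V+i/N$. Each $W_i$ is uniform, and exactly one of them is below $1/N$. Put
\[
U_i=\begin{cases}\tau(1-W_i)&\text{on }A,\\ \tau+(1-\tau)W_i&\text{on }A^c,\end{cases}
\qquad
U_i'=\begin{cases}2\tau-U_i&\text{if }|U_i-\tau|<\beta,\\ U_i&\text{otherwise.}\end{cases}
\]
Both are uniform on $(0,1)$, and they coincide when $W_i\ge1/N$.

Suppose that each $\td_i$ is either $Q_i(U_i)$ or $Q_i(U_i')$. On $A$, every retailer with $W_i\ge1/N$ has $\td_i-q_i\le-2\kappa$, and the remaining retailer has $\td_i-q_i\le\kappa/N$. The reverse inequalities, with opposite signs, hold on $A^c$. Hence, for $|\cS|\ge2$,
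\begin{equation}\label{eq:sep}
X_{\cS}\le-\kappa\ \text{ on }A,\qquad X_{\cS}\ge\kappa\ \text{ on }A^c .
\end{equation}

(a) Define $P^j$ by $\td_j=Q_j(U_j')$ and $\td_i=Q_i(U_i)$ for $i\ne j$. Then \eqref{eq:sep} holds, and the expectations are as stated, with
\[
\gamma_j=\int_\tau^{\tau+\beta}Q_j(u)\,du-\int_{\tau-\beta}^\tau Q_j(u)\,du>0 .
\]

(b) For $P^+$, set $\td_i=Q_i(U_i')$ on $A^c$ for all $i$. This uses the quantile levels $(\tau-\beta,\tau)\cup(\tau+\beta,1)$. Split $A$, independently of $V$, into parts of probability $\beta$ and $\tau-\beta$. Set $\td_i=Q_i(\tau+\beta V)$ on the first part and $\td_i=Q_i((\tau-\beta)(1-W_i))$ on the second. These use the remaining levels, so $P^+\in\cP$. We have $0<X_{\cS}\le\kappa$ on the first part and $X_{\cS}\le0$ on the second. On $A^c$, \eqref{eq:sep} gives $X_{\cS}\ge\kappa$.

(c) For $P^-$, set $\td_i=Q_i(U_i')$ on $A$ for all $i$. This uses the levels $(0,\tau-\beta)\cup(\tau,\tau+\beta)$. Split $A^c$, independently of $V$, into parts of probability $\beta$ and $1-\tau-\beta$. Set $\td_i=Q_i(\tau-\beta V)$ on the first part and $\td_i=Q_i(\tau+\beta+(1-\tau-\beta)W_i)$ on the second. Again $P^-\in\cP$. We have $-\kappa\le X_{\cS}<0$ on the first part and $X_{\cS}\ge0$ on the second. On $A$, \eqref{eq:sep} gives $X_{\cS}\le-\kappa$. \hfill$\square$

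\end{document}
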